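# Weak linearization of semigroups of nonexpansive operators and approximation to the minimum-norm common fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every bounded orbit of a commutative semigroup of nonexpansive operators on a subset of a real Hilbert space is weakly asymptotic to an orbit of a group of affine isometries. No asymptotic regularity, compactness or weak continuity is assumed. If the domain is weakly closed, the operators map the weak ω-limit set of each bounded orbit isometrically onto itself. We deduce a weak invariance principle and determine all summation matrices with bounded absolute row sums for which the nonlinear mean ergodic theorem holds in Hilbert space. For semigroups with a common fixed point on a closed convex set, we also find the exact condition under which the algorithm of Tang, Cai and Liu converges to the nearest common fixed point for all anchors, all admissible parameters and all sequences of times tending to infinity.

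**AMS subject classifications:** 47H20, 47H25, 47H09, 41A65

**Key words:** semigroup, nonexpansive operators, weak ω-limit set, nonlinear ergodic theorem, common fixed point, minimum-norm

## 1. Introduction

Feasibility problems, monotone inclusions and stationary problems for dissipative equations all ask for a point of

$$F:=\bigcap_{t\in S}Fix(T_t),\tag{1}$$

where the $T_t$ are nonexpansive operators on a closed convex subset $C$ of a real Hilbert space $H$. If $F\neq\emptyset$, its element of minimum norm is the projection $P_F0$.

For a semigroup indexed by nonnegative real numbers, Aleyner and Censor [1] approximated $P_Fu$, $u\in C$, by a Halpern iteration using one operator $T_{r_n}$ at each step. Tang, Cai and Liu [24] treated the minimum-norm problem when the origin may lie outside $C$. Their algorithm is the case $u=0$ of

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(t_nu+(1-t_n)T_{r_n}x_n\big),\quad n\ge0,\ x_0\in C,\tag{2}$$

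where $r_n\to\infty$ and $\{\alpha_n\},\{t_n\}\subset(0,1)$ satisfy

$$\lim_{n\to\infty}t_n=0,\qquad\sum_{n=0}^\infty t_n=+\infty,\qquad 0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1.\tag{3}$$

Both papers assume uniform asymptotic regularity, which in [24] means

$$\lim_{r\to\infty}\ \sup_{s\in S}\ \sup_{x\in C}\|T_sT_rx-T_rx\|=0.\tag{4}$$

Condition (4) says that $T_r$ converges uniformly to a retraction onto $F$. It is used to place weak cluster points in $F$. To remove it, one has to know what weak cluster points look like for an arbitrary semigroup. The obstacle is that nonexpansive operators need not be weakly continuous.

Strong cluster points are well understood. Edelstein [10] and Dafermos and Slemrod [7] showed that the operators act isometrically on strong ω-limit sets, but these sets may be empty. In the weak topology, Baillon [2] proved that the Cesàro means of a bounded orbit $\{T^kx\}$ in $C$ converge to a fixed point. Brézis and Browder [4] extended this to strongly regular averaging matrices, and Djafari Rouhani [8] dealt with nonconvex domains. Bruck [6] proved that a bounded orbit converges weakly exactly when $T^{k+1}x-T^kx\rightharpoonup0$. He also gave conditions under which its weak ω-limit set is invariant under $T$.

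Ruess and Summers [21] proved weak almost periodicity of orbits for which $\|T_{t+h}x-T_tx\|$ converges uniformly in $h$. This hypothesis forces the means to converge in norm, which fails in general [3]. For a *linear* contraction there is a complete answer, due to Foguel [11]: every orbit is weakly asymptotic to an orbit of the unitary part.

These works raise the question whether Foguel's conclusion needs linearity. We show that it does not. For every commutative nonexpansive semigroup with a bounded orbit, on any subset of $H$, Theorem 1 gives a point $p$, a group of orthogonal operators $U_t$ on a closed subspace, and a nonexpansive map $W$ such that

$$T_tx-p-U_tWx\rightharpoonup0\quad\text{as }t\to\infty.\tag{5}$$

On a weakly closed domain, the weak ω-limit sets are invariant and the semigroup acts on them by isometries. To our knowledge, neither statement was known without additional hypotheses, even for a single operator.

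Corollaries 1–3 draw consequences for weak convergence, ergodic means and almost periodicity. Theorem 2 then returns to (2). It replaces (4) by a condition on the linear group $U$ which is necessary and sufficient for convergence to $P_Fu$ for all $u$, all $r_n\to\infty$ and all parameters satisfying (3).

## 2. Preliminaries

All spaces are real. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$.

Throughout, $S$ is a nonempty subsemigroup of an abelian group $G$, and $G=S-S$. Examples are $\mathbb N^d$, $\mathbb R_+^d$ and the index sets of [24]. Other commutative semigroups are covered in Remark 1.

The *tails* $a+S$, $a\in S$, form a filter base, and "$t\to\infty$" refers to this filter. For each $g\in G$, the element $t+g$ eventually belongs to any given tail. Hence replacing $t$ by $t+g$ does not change limits or cluster points. A bounded real function on a tail with $f(t+s)\le f(t)$ for all $s\in S$ converges to its infimum. We call an ultrafilter on $S$ *cofinal* if it contains every tail.

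**Definition 1.** *Let $\emptyset\ne D\subseteq H$. A semigroup of nonexpansive operators on $D$ is a family $\Gamma=\{T_t\mid t\in S\}$ of self-maps of $D$ such that $T_{t+s}=T_tT_s$ and $\|T_tx-T_ty\|\le\|x-y\|$. The set of weak cluster points of $T_tx$ as $t\to\infty$ is denoted by $\omega_w(x)$.*

No continuity in $t$ is required. If one orbit is bounded, then all are. In that case $\omega_w(x)$ is the nonempty set of weak limits of $T_tx$ along cofinal ultrafilters.

For an ultrafilter $\mathcal U$, the ultrapower $H_{\mathcal U}$ is the Hilbert space of classes $[a_t]$ of bounded families in $H$, with $\langle[a_t],[b_t]\rangle=\lim_{\mathcal U}\langle a_t,b_t\rangle$. A family need only be defined on a member of $\mathcal U$. We identify $H$ with the constant families. The orthogonal projection of $[a_t]$ onto $H$ is then the weak limit of $a_t$ along $\mathcal U$.

The first lemma is the invariant mean argument of Takahashi [23].

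**Lemma 1.** *If $\Gamma$ has a bounded orbit, there is $p\in H$ such that*

$$\|T_sx-p\|\le\|x-p\|\quad\text{for all }x\in D,\ s\in S.\tag{6}$$

*Every common fixed point also satisfies (6).*

**Proof.** Let $\mu$ be an invariant mean on the commutative semigroup $S$. Fix $x_0\in D$ and define $p$ by $\langle p,y\rangle=\mu_t\langle T_tx_0,y\rangle$. Then $\mu_t\|T_tx_0-y\|^2=c+\|p-y\|^2$, with $c$ independent of $y$. Therefore

$$c+\|p-T_sx\|^2=\mu_t\|T_{t+s}x_0-T_sx\|^2\le c+\|p-x\|^2.$$

The last assertion is clear. □

**Lemma 2.** *Let $\xi(i,g)$, $i\in J$, $g\in G$, be vectors in a Hilbert space such that $\langle\xi(i,g),\xi(j,h)\rangle$ depends only on $i$, $j$ and $h-g$. Then their closed linear span carries an orthogonal representation $R$ of $G$ with $R_k\xi(i,g)=\xi(i,g+k)$.*

**Proof.** The prescription preserves inner products, so it extends to a linear isometry. The group law holds on the spanning vectors, and $R_{-k}$ is the inverse of $R_k$. □

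**Lemma 3** (See [25]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=+\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

The next lemma is our main tool. Its point is that Dini's theorem, applied in the weak topology, supplies a uniformity which may fail for the distances $\|T_{t+h}x-T_tx\|$.

**Lemma 4.** *Suppose that (6) holds with $p=0$. Let $K$ be a closed subspace of a Hilbert space containing $H$, and let $R$ be an orthogonal representation of $G$ on $K$. Let $Z\subseteq K$ be invariant under all $R_g$, have dense linear span in $K$, and satisfy*

$$\|T_sx-R_s\eta\|\le\|x-\eta\|\quad\text{for all }x\in D,\ \eta\in Z,\ s\in S.\tag{7}$$

*Then, for each $x\in D$, the vectors $R_{-t}P_KT_tx$ converge weakly to some $v\in K$, and*

$$P_KT_tx-R_tv\rightharpoonup0\quad\text{as }t\to\infty.$$

**Proof.** Put $v_t=R_{-t}P_KT_tx$ and, for $\eta\in K$,

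$$f_t(\eta)=\|T_tx-R_t\eta\|^2-\|\eta\|^2=\|T_tx\|^2-2\langle v_t,\eta\rangle.$$

By (7), $f_{t+s}\le f_t$ on $Z$. By (6), $\|T_tx\|$ converges to some $\rho$. Thus $\langle v_t,\eta\rangle$ converges for every $\eta\in Z$. Since $\{v_t\}$ is bounded and $Z$ has dense span, $v_t\rightharpoonup v$ for some $v\in K$. Hence $f_t$ converges pointwise on all of $K$ to

$$f(\eta)=\rho^2-2\langle v,\eta\rangle.$$

Fix $\zeta\in Z$. The weak closure $L$ of $\{R_g\zeta\mid g\in G\}$ is weakly compact. The functions $f_t$ and $f$ are weakly continuous. In particular, $f_{t+s}\le f_t$ on $L$, and so $f\le f_t$ on $L$.

Given $\varepsilon>0$, the relatively weakly open sets $O_t=\{\eta\in L\mid f_t(\eta)-f(\eta)<\varepsilon\}$ cover $L$ and satisfy $O_t\subseteq O_{t+s}$. A finite subcover shows that $O_t=L$ for all $t$ in some tail. Consequently

$$\sup_{\eta\in L}|\langle v_t-v,\eta\rangle|\to0.$$

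We may therefore insert the moving vector $\eta=R_{-t}\zeta$, which gives $\langle P_KT_tx-R_tv,\zeta\rangle\to0$. Since $\zeta\in Z$ was arbitrary, boundedness and density finish the proof. □

## 3. Main results

We first establish the asymptotic formula (5).

**Theorem 1.** *Let $D$ be a nonempty subset of a real Hilbert space $H$, and let $\Gamma=\{T_t\mid t\in S\}$ be a semigroup of nonexpansive operators on $D$ with a bounded orbit. Let $p$ satisfy (6), and put*

$$\Omega=\bigcup_{x\in D}\omega_w(x),\qquad V=\overline{\operatorname{span}}\,(\Omega-p).$$

*Then there are an orthogonal representation $U$ of $G$ on $V$ and a nonexpansive map $W:D\to V$, with $WT_s=U_sW$ for all $s\in S$, such that:*

*(i) $T_tx-p-U_tWx\rightharpoonup0$ as $t\to\infty$, for every $x\in D$;*

*(ii) $U_g(\omega_w(x)-p)=\omega_w(x)-p$ for all $x\in D$ and $g\in G$;*

*(iii) $T_sz=p+U_s(z-p)$ for all $z\in D\cap\overline{\operatorname{conv}}\,\Omega$ and $s\in S$.*

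*In particular, if $D$ is weakly closed, then every $T_s$ maps every $\omega_w(x)$ isometrically onto itself.*

**Proof.** After a translation, $p=0$. The proof has five steps.

**Step 1.** *Each cofinal ultrafilter $\mathcal U$ gives an orthogonal representation satisfying (7).* For $y\in D$ and $g\in G$ put

$$\xi(y,g)=[T_{t+g}y]\in H_{\mathcal U},\qquad z_{\mathcal U}(y,g)=P_H\xi(y,g)=w\text{-}\lim_{\mathcal U}T_{t+g}y.$$

The quantities $\|T_{t+g}y\|$ and $\|T_{t+g}y-T_{t+h}y'\|$ are nonincreasing in $t$. Hence $\langle T_{t+g}y,T_{t+h}y'\rangle$ converges as $t\to\infty$, and its limit is unchanged when the same element is added to $g$ and $h$.

By Lemma 2, the closed span $K$ of $Z=\{\xi(y,g)\mid y\in D,\ g\in G\}$ carries an orthogonal representation $R$ with $R_k\xi(y,g)=\xi(y,g+k)$. This construction is modelled on the isometric asymptote of a linear operator [15]. For $x\in D$ and $s\in S$,

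$$\|T_sx-\xi(y,g+s)\|=\lim_{\mathcal U}\|T_sx-T_sT_{t+g}y\|\le\|x-\xi(y,g)\|,\tag{8}$$

which is (7).

**Step 2.** *For cofinal ultrafilters $\mathcal U,\mathcal V$ and $x,y\in D$, the number $\langle z_{\mathcal V}(x,g),z_{\mathcal U}(y,h)\rangle$ depends on $g,h$ only through $h-g$.* Apply Lemma 4 to the representation constructed from $\mathcal U$. It gives $v\in K$, depending only on $x$ and $\mathcal U$, such that for every $h\in G$,

$$\langle T_tx,z_{\mathcal U}(y,h)\rangle-\langle v,\xi(y,h-t)\rangle=\langle P_KT_tx-R_tv,\xi(y,h)\rangle\to0.$$

This limit holds along the tail filter, and not merely along $\mathcal U$. We may therefore replace $t$ by $t+g$ and pass to the limit along $\mathcal V$. We obtain

$$\langle z_{\mathcal V}(x,g),z_{\mathcal U}(y,h)\rangle=\lim_{t\to\mathcal V}\langle v,\xi(y,h-g-t)\rangle,$$

as claimed.

**Step 3.** *We construct $U$ and prove (ii).* Each $z_{\mathcal U}(x,g)$ belongs to $\omega_w(x)$, and each point of $\omega_w(x)$ has the form $z_{\mathcal U}(x,0)$. Apply Lemma 2 to this family, indexed by the pairs $(\mathcal U,x)$. By Step 2, we get an orthogonal representation $U$ on $V$ with

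$$U_kz_{\mathcal U}(x,g)=z_{\mathcal U}(x,g+k).\tag{9}$$

Thus $U_k\omega_w(x)\subseteq\omega_w(x)$. The same holds for $-k$, which proves (ii).

**Step 4.** *We prove (iii).* Square (8) with $g=0$ and cancel $\|\xi(y,s)\|^2=\|\xi(y,0)\|^2$. In view of (9), this gives

$$\|T_sx\|^2-2\langle T_sx,U_sz\rangle\le\|x\|^2-2\langle x,z\rangle$$

for all $x\in D$ and $z\in\Omega$. Both sides are continuous and affine in $z$, so the inequality extends to $z\in\overline{\operatorname{conv}}\,\Omega$. Adding $\|U_sz\|^2=\|z\|^2$, we get

$$\|T_sx-U_sz\|\le\|x-z\|,\quad x\in D,\ z\in\overline{\operatorname{conv}}\,\Omega.\tag{10}$$

If $z\in D$, the choice $x=z$ proves (iii).

**Step 5.** *We construct $W$ and prove (i).* By (ii) and (10), Lemma 4 applies again, now inside $H$, with $K=V$, $R=U$ and $Z=\Omega$. Hence

$$Wx:=w\text{-}\lim_{t\to\infty}U_{-t}P_VT_tx$$

exists, and $P_VT_tx-U_tWx\rightharpoonup0$. The orbit is bounded and all its weak cluster points lie in $V$, so $T_tx-P_VT_tx\rightharpoonup0$. This proves (i).

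The map $W$ is nonexpansive by weak lower semicontinuity of the norm. Replacing $t$ by $t+s$ in its definition gives $WT_s=U_sW$. Finally, if $D$ is weakly closed, then $\Omega\subseteq D$, and the last assertion follows from (ii) and (iii). □

**Remark 1.** *Any commutative semigroup is a homomorphic image of a free commutative semigroup, which embeds in an abelian group. The homomorphism maps tails onto tails. Moreover, (9) gives $U_sz_{\mathcal U}(x,0)=z_{\mathcal U}(T_sx,0)$, so $U_s$ depends only on the operator $T_s$. Theorem 1 therefore holds for every commutative semigroup, with $s\mapsto U_s$ a homomorphism into the orthogonal group of $V$.*

**Remark 2.** *Both the weak topology and the Hilbert norm matter.*

*Genel and Lindenstrauss [13] constructed a bounded, asymptotically regular orbit which does not converge in norm. An orbit of an isometry that approached it in norm would have to be constant, so there is no such orbit.*

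*Next, let $B$ be the backward shift on $\ell^2$, with basis $e_0,e_1,\dots$, and let $Q$ project onto the closed span of the vectors $e_{3^j}$. Foguel's operator $T(a,b)=(Ba+Qb,B^*b)$ is power bounded [12]. It is therefore nonexpansive for the equivalent norm $\sup_{n\ge0}\|T^n\cdot\|$. The times $2\cdot3^j+1$ and $2\cdot3^j+2$ show that $(e_0,0)$ and $(0,0)$ lie in $\omega_w((0,e_0))$. Both are mapped to $(0,0)$, so $T$ is not even injective on this set.*

Our first consequence is an invariance principle without norm compactness.

**Corollary 1.** *Let $D$ be a nonempty weakly closed subset of $H$.*

*(a) Let $T:D\to D$ have a bounded orbit and satisfy $\|Tx-Ty\|<\|x-y\|$ for $x\neq y$. Then $T$ has a unique fixed point, and every orbit converges weakly to it.*

*(b) Let $\Gamma$ be a semigroup of nonexpansive operators on $D$, and let $p\in F$. Suppose that every $z\in D$ with $\|T_sz-p\|=\|z-p\|$ for all $s\in S$ belongs to $F$. Then every orbit converges weakly to a point of $F$.*

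*(c) Let $A$ be maximal monotone in $H$, with $0\in Ap$. Suppose that $w\in Az$ and $\langle w,z-p\rangle=0$ imply $0\in Az$. Then every orbit of the semigroup generated by $-A$ converges weakly to a zero of $A$.*

**Proof.** (a) The operator $T$ maps $\omega_w(x)$ isometrically onto itself. Hence this set consists of a single point, which is fixed. Uniqueness is clear.

(b) By Theorem 1(iii) and the hypothesis, $\Omega\subseteq F$. Thus every $U_s$ is the identity on $\Omega-p$, and hence on $V$. By (i), $T_tx\rightharpoonup p+Wx$, and this limit lies in $\Omega\subseteq F$.

(c) The semigroup acts on the closed convex set $\overline{D(A)}$, its orbits are continuous, and $F=A^{-1}0$. As in (b), it suffices to show that $\Omega\subseteq F$. For $z\in\Omega$ and $h>0$ put $z_h=h^{-1}\int_0^hT_\sigma z\,d\sigma\in\overline{\operatorname{conv}}\,\Omega$. By (iii),

$$T_sz_h=\frac1h\int_s^{s+h}T_\sigma z\,d\sigma,\qquad\|T_sz_h-p\|=\|z_h-p\|.$$

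So the orbit of $z_h$ has a right derivative $d$ at $0$, and $\langle d,z_h-p\rangle=0$. The infinitesimal generator of the semigroup is a selection of $-A$, hence $-d\in Az_h$. By hypothesis $z_h\in F$. Letting $h\to0$ gives $z\in F$. □

**Remark 3.** *Part (a) is Edelstein's theorem [9] with weak compactness and weak convergence in place of their metric counterparts. It needs no convexity. Part (c) should be compared with Bruck's theorem on demipositive operators [5]. There, $0\in Az$ is required whenever $z_n\rightharpoonup z$, the vectors $w_n\in Az_n$ are bounded and $\langle w_n,z_n-p\rangle\to0$. Part (c) shows that it is enough to test constant sequences. It thus covers all strictly monotone, and all paramonotone, maximal monotone operators with a zero.*

Since Theorem 1 allows arbitrary domains, its ergodic consequences extend beyond Hilbert space.

**Corollary 2.** *Let $X$ be a Hilbert space, or $X=L^q(m)$ with $1\le q\le2$ and $m$ σ-finite. Let $T$ be a nonexpansive self-map of a subset of $X$, and let $\{T^kx\}_{k\ge0}$ be relatively weakly compact. Let $(a_{nk})$ be a real matrix with $\sup_n\sum_k|a_{nk}|<\infty$ such that*

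$$a(\theta)=\lim_{n\to\infty}\sum_{k=0}^\infty a_{nk}e^{ik\theta}\quad\text{exists for every }\theta\in(-\pi,\pi].\tag{11}$$

*Then $\sum_ka_{nk}T^kx$ converges weakly. If $a(0)=1$ and $a(\theta)=0$ for $\theta\ne0$, the limit is that of the Cesàro means. Conversely, (11) is necessary for convergence for all rotations of the Euclidean plane.*

**Proof.** Let $\mathcal B$ be the closure in $\ell^\infty$ of the real sequences $b_k=\int e^{ik\theta}d\nu(\theta)$, where $\nu$ is a finite complex measure on $(-\pi,\pi]$. It contains the constants and the finitely supported sequences, hence all convergent sequences. By the spectral theorem, it contains $(\langle U^kv,y\rangle)_k$ for every orthogonal operator $U$.

By dominated convergence and the bound on the row sums, $\lim_n\sum_ka_{nk}b_k$ exists for all $b\in\mathcal B$. It depends on the matrix only through the function $a$. Since $X$ is weakly sequentially complete, it suffices to prove that

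$$(\varphi(T^kx))_k\in\mathcal B\quad\text{for every }\varphi\in X^*.\tag{12}$$

In a Hilbert space, (12) follows from Theorem 1(i). Since $\|T^kx-p\|$ converges, we also get $(\|T^kx-y\|^2)_k\in\mathcal B$ for every $y$ in that space.

Now let $X=L^q(m)$. By Schoenberg's theorem [22], there is a map $\Phi$ from $X$ into a Hilbert space with $\|\Phi f-\Phi g\|^2=\|f-g\|_q^q$. The map $\Phi T\Phi^{-1}$ is nonexpansive on the image of the domain of $T$. Hence $(\|T^kx-y\|_q^q)_k\in\mathcal B$ for every $y\in X$.

If $q>1$, the function $\|\cdot\|_q^q$ is Fréchet differentiable. So, as $\lambda\to+\infty$,

$$\lambda^{1-q}\big(\|f-\lambda y\|_q^q-\|\lambda y\|_q^q\big)\to-q\int f\,|y|^{q-1}\operatorname{sgn}y\,dm,$$

uniformly for $f$ in bounded sets. Every functional on $X$ has this form, which proves (12).

If $q=1$ and $y\neq0$ almost everywhere, then

$$0\le\|f-\lambda y\|_1-\|\lambda y\|_1+\int f\operatorname{sgn}y\,dm\le2\int(|f|-\lambda|y|)^+dm.$$

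The right side tends to zero uniformly for $f$ in a relatively weakly compact set. This is the Dunford–Pettis theorem, applied to $f/|y|$ and the finite measure $|y|\,dm$. By σ-finiteness, every measurable function with values $\pm1$ occurs as $\operatorname{sgn}y$. Such functions have dense span in $L^\infty(m)$, so (12) follows.

For the converse, take $Tz=e^{i\theta}z$ on $\mathbb C$ and $x=1$. □

**Remark 4.** *Under the assumptions of Corollary 2, the means $\frac1n\sum_{k=1}^nT^{n_k}x$ converge weakly when $n_k$ is the $k$-th prime, or a polynomial in $k$ with nonnegative integer coefficients. Here (11) follows from the theorems of Weyl and Vinogradov and the prime number theorem for progressions; see [14]. The matrices of the primes and of the squares are not strongly regular, so [4] does not apply to them. In $L^1$, Krengel and Lin [17] treated the Cesàro means of order preserving nonexpansive operators which also decrease the $L^\infty$ norm.*

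**Corollary 3.** *Let $T$ be a nonexpansive self-map of a weakly closed subset of $H$, and let the orbit of $x$ be bounded. Then there is $z\in\omega_w(x)$ whose orbit is relatively compact in norm and satisfies*

$$\frac1n\sum_{k=1}^n|\langle T^kx-T^kz,y\rangle|\to0\quad\text{for every }y\in H.$$

**Proof.** Let $\Pi$ be the orthogonal projection of $V$ onto the vectors with relatively compact $U$-orbit. By the Jacobs–de Leeuw–Glicksberg theorem [16, Chapter 2], $\Pi$ is a weak operator cluster point of $U_k$ as $k\to\infty$, and $\frac1n\sum_{k=1}^n|\langle U_k(v-\Pi v),y\rangle|\to0$ for all $v$ and $y$. Put $z=p+\Pi Wx$. By Theorem 1(i), $z\in\omega_w(x)$. By (iii), $T^kz=p+U_k\Pi Wx$. The assertion now follows from (i). □

We return to algorithm (2). Its iterates do not form an orbit, so we need a counterpart of Theorem 1(iii) for approximately periodic points. From now on, $\Gamma$ acts on a nonempty closed convex set $C\subseteq H$, and $F\ne\emptyset$.

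**Lemma 5.** *Let $y_n\in C$ and $r_n\in S$ satisfy $y_n\rightharpoonup z$, $r_n\to\infty$ and $\|T_{r_n}y_n-y_n\|\to0$. Then, for all $p\in F$ and $s,h\in S$,*

$$\|T_sz-p\|=\|z-p\|,\qquad\langle T_sz-p,T_{s+h}z-p\rangle=\langle z-p,T_hz-p\rangle.$$

**Proof.** Translate so that $p=0$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $g\in G$ put $\xi(g)=[T_{r_n+g}y_n]\in H_{\mathcal U}$ and $z(g)=P_H\xi(g)$. The hypothesis gives

$$\xi(0)=[y_n],\qquad\xi(s)=[T_sy_n]\ \ (s\in S),\qquad\xi(g)=[T_{2r_n+g}y_n].$$

Let $s\in S$ and $g,h\in G$. For large $n$ we have $r_n-s\in S$, and so

$$\|T_{2r_n+g}y_n-T_{2r_n+h}y_n\|\le\|T_{r_n+g+s}y_n-T_{r_n+h+s}y_n\|\le\|T_{r_n+g}y_n-T_{r_n+h}y_n\|.$$

Thus $\|\xi(g+s)-\xi(h+s)\|=\|\xi(g)-\xi(h)\|$. Comparison with the fixed point $0$ gives $\|\xi(g+s)\|=\|\xi(g)\|$ in the same way. Since $G=S-S$, Lemma 2 provides an orthogonal representation $R$ on $K=\overline{\operatorname{span}}\{\xi(g)\}$ with $R_k\xi(g)=\xi(g+k)$. Arguing as in (8) and squaring, we get

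$$2\langle x,\xi(g)\rangle\le2\langle T_sx,\xi(g+s)\rangle+\|x\|^2-\|T_sx\|^2,\quad x\in C,\ s\in S,\ g\in G.\tag{13}$$

Fix $s\in S$. For large $m$ we have $\|y_m\|\ge\|T_sy_m\|\ge\|T_{r_m}y_m\|$, and the difference of the outer terms tends to zero. Apply (13) to the point $y_m$ with time $s$, and then to the point $T_sy_m$ with time $r_m-s$. As $m\to\infty$, uniformly in $g\in G$,

$$\langle y_m,\xi(g)\rangle\le\langle T_sy_m,\xi(g+s)\rangle+o(1)\le\langle y_m,\xi(g+r_m)\rangle+o(1).\tag{14}$$

Fix $h\in G$ and define

$$c(k)=\lim_{m\to\mathcal U}\langle y_m,\xi(h+kr_m)\rangle,\quad k\in\mathbb Z.$$

By (14), $c$ is nondecreasing. On the other hand, $c(k)=\langle[P_Ky_m],\Lambda^k\xi(h)\rangle$, where $\Lambda[\eta_m]=[R_{r_m}\eta_m]$ is an orthogonal operator on $K_{\mathcal U}$. The operators $\Lambda$ and $\Lambda^{-1}$ have the same fixed vectors. By von Neumann's mean ergodic theorem, the Cesàro means of $c$ over the positive and over the negative integers have the same limit. Hence $c$ is constant.

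Now take $g=h$ in (14) and pass to the limit along $\mathcal U$. Since $c(0)=c(1)$,

$$\langle z,z(h)\rangle=\langle z(s),z(h+s)\rangle.\tag{15}$$

For $h=0$ this gives $\|z(s)\|=\|z\|$. Then (13) with $x=z$ and $g=0$ gives $\|T_sz-z(s)\|^2\le0$. So $T_sz=z(s)$ for all $s\in S$, and (15) completes the proof. □

Fix $p\in F$ and let $V$, $U$, $W$ be as in Theorem 1. Let $E$ be the orthogonal projection of $V$ onto the vectors fixed by all $U_g$, and put

$$M_{N,r}x=\frac1N\sum_{k=1}^NT_{kr}x.$$

**Theorem 2.** *Let $\Gamma=\{T_t\mid t\in S\}$ be a semigroup of nonexpansive operators on a nonempty closed convex subset $C$ of $H$, with $F\ne\emptyset$. Suppose that $S$ contains a sequence tending to infinity. The following are equivalent.*

*(a) For all $u\in H$, $x_0\in C$, $r_n\to\infty$ and all parameters satisfying (3), the sequence (2) converges strongly to $P_Fu$.*

*(b) For every $x\in C$, the means $M_{N,r}x$ converge weakly to a point of $F$ as $N$ and $r$ tend to infinity jointly.*

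*(c) For every $v\in V$, $\frac1N\sum_{k=1}^NU_{kr}v\rightharpoonup Ev$ as $N$ and $r$ tend to infinity jointly.*

*(d) If $y_n\in C$, $y_n\rightharpoonup z$, $r_n\to\infty$ and $\|T_{r_n}y_n-y_n\|\to0$, then $z\in F$.*

*Under these conditions, (2) with $u=0$, $r_n\to\infty$ and (3) converges strongly to the minimum-norm common fixed point.*

**Proof.** The tail filter has a countable base, so the limits in (b) and (c) can be tested along sequences. We prove five implications.

**Step 1.** *(d) implies (c).* By linearity and density, we may take $v\in\Omega-p$. Let $N_n\to\infty$ and $r_n\to\infty$, and put

$$y_n=p+\frac1{N_n}\sum_{k=1}^{N_n}U_{kr_n}v\in\operatorname{conv}\Omega\subseteq C.$$

By Theorem 1(iii), $\|T_{r_n}y_n-y_n\|\le2\|v\|/N_n$. So every weak cluster point $z$ of $\{y_n\}$ lies in $F\cap\overline{\operatorname{conv}}\,\Omega$, and $z-p$ is $U$-invariant by (iii). Since $E(y_n-p)=Ev$, we get $z-p=Ev$.

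**Step 2.** *(c) implies (b).* A tail containing $r$ contains every $kr$, $k\ge1$. Hence Theorem 1(i) and (c) give $M_{N,r}x\rightharpoonup p+EWx$.

Choose $z\in\omega_w(x)$. By (i), $z-p$ is a weak cluster point of $U_tWx$, so $E(z-p)=EWx$. By (c) and (ii), $p+E(z-p)\in\overline{\operatorname{conv}}\,\Omega\subseteq C$. This point belongs to $F$ by (iii).

**Step 3.** *(b) implies (d).* Let $y_n$, $r_n$ and $z$ be as in (d). Translate so that the weak limit of $M_{N,r}z$, which lies in $F$, is the origin. Put $\varepsilon_n=\|T_{r_n}y_n-y_n\|$, and choose $N_n\to\infty$ with $N_n\varepsilon_n\to0$. By Lemma 5, applied to the fixed point $0$,

$$\|M_{N,r}z\|^2=\frac{\|z\|^2}{N}+\frac2{N^2}\sum_{j=1}^{N-1}j\,\langle z,M_{j,r}z\rangle.$$

The inner products are bounded, and they tend to zero as $j,r\to\infty$. Therefore $M_{N_n,r_n}z\to0$ in norm.

Nonexpansiveness gives $\|y_n-T_{kr_n}z\|\le k\varepsilon_n+\|y_n-z\|$. Averaging over $1\le k\le N_n$, we obtain $\|y_n\|\le\|y_n-z\|+o(1)$. After squaring, this reads $2\langle y_n,z\rangle\le\|z\|^2+o(1)$. Since $y_n\rightharpoonup z$, it follows that $z=0\in F$.

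**Step 4.** *(d) implies (a).* We combine the estimates of [24] with a subsequence argument in the spirit of [18]. Put $x^*=P_Fu$ and $w_n=P_C(t_nu+(1-t_n)T_{r_n}x_n)$. From

$$\|x_{n+1}-x^*\|\le(1-\alpha_nt_n)\|x_n-x^*\|+\alpha_nt_n\|u-x^*\|$$

we see that $\{x_n\}$ and $\{T_{r_n}x_n\}$ are bounded. Hence $\|w_n-T_{r_n}x_n\|\le t_n\|u-T_{r_n}x_n\|\to0$.

Let $a_n=\|x_n-x^*\|^2$. Since $P_C$ is nonexpansive, $\|w_n-x^*\|^2\le(1-t_n)a_n+t_nb_n$, where

$$b_n=2(1-t_n)\langle u-x^*,T_{r_n}x_n-x^*\rangle+t_n\|u-x^*\|^2$$

is bounded. Therefore

$$\begin{aligned}a_{n+1}&=(1-\alpha_n)a_n+\alpha_n\|w_n-x^*\|^2-\alpha_n(1-\alpha_n)\|x_n-w_n\|^2\\&\le(1-\alpha_nt_n)a_n+\alpha_nt_n\delta_n,\end{aligned}$$

with $\delta_n=b_n-(1-\alpha_n)\|x_n-w_n\|^2/t_n$.

Suppose that $\delta_n\ge\delta>0$ along a subsequence. Along it, $\|x_n-w_n\|^2=O(t_n)$, and so $\|x_n-T_{r_n}x_n\|\to0$. By (d), a further subsequence converges weakly to some $z\in F$. Along that subsequence,

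$$\delta_n\le b_n\to2\langle u-x^*,z-x^*\rangle\le0,$$

a contradiction. Thus $\limsup\delta_n\le0$, and Lemma 3 gives $x_n\to x^*$.

**Step 5.** *(a) implies (d).* Let $y_j\in C$, $y_j\rightharpoonup z$, $\rho_j\to\infty$ and $\varepsilon_j=\|T_{\rho_j}y_j-y_j\|\to0$. Then $z\in C$. Choose $\tau_j\in(0,1)$ with $\tau_j\to0$ and $\varepsilon_j/\tau_j\to0$. By the contraction principle, there is $c_j\in C$ with

$$c_j=\tau_jz+(1-\tau_j)T_{\rho_j}c_j.$$

Run (2) with $u=z$ and $\alpha_n=\frac12$ in consecutive blocks, using $(t_n,r_n)=(\tau_j,\rho_j)$ throughout block $j$. Each step in that block applies the same strict contraction, whose fixed point is $c_j$. Make the block at least $1/\tau_j$ steps long, and long enough to end within $1/j$ of $c_j$. Then (3) holds and $r_n\to\infty$, so (a) gives $c_j\to P_Fz$.

The operator $I-T_{\rho_j}$ is monotone, and $(I-T_{\rho_j})c_j=\frac{\tau_j}{1-\tau_j}(z-c_j)$. Hence

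$$\langle z-c_j,c_j-y_j\rangle\ge-\frac{\varepsilon_j}{\tau_j}\|c_j-y_j\|.$$

In the limit, $-\|z-P_Fz\|^2\ge0$. Thus $z\in F$, and the proof is complete. □

**Remark 5.** *Suppose only that $T_{t+s}x-T_tx\rightharpoonup0$ as $t\to\infty$, for each fixed $x$ and $s$. This is the weak asymptotic regularity considered in [6, 19]. By (9), $U$ is then trivial, and (c) holds. So the theorem of Tang, Cai and Liu [24] remains true when (4) is replaced by this weak, pointwise condition, and for every sequence $r_n\to\infty$.*

*Condition (b) is weaker still. Let $\sigma$ be the Riesz product $\prod_{j\ge3}(1+\cos(j!\,\theta))$, a probability measure on the circle [20]. Let $T$ be multiplication by $e^{i\theta}$ on $L^2(\sigma)$, regarded as a real Hilbert space. For large $j$ we have $\hat\sigma(j!)=\frac12$ and $\hat\sigma(2\cdot j!)=0$, so $T^k1$ does not converge weakly.*

*On the other hand, a large integer in the support of $\hat\sigma$ has the form $(1+o(1))j!$. Thus, for fixed $L$ and large $r$, at most one of $\hat\sigma(r),\dots,\hat\sigma(Lr)$ is nonzero, and $\|M_{L,r}1\|^2\le3/L$. Splitting into blocks of length $L$ gives $\|M_{N,r}1\|\le\sqrt{3/L}+L/N$ for such $r$. Hence $M_{N,r}f\to0$ for trigonometric polynomials $f$, and by density for all $f$. So (b) holds. By contrast, the powers of a nontrivial rotation of the plane violate (b).*
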